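\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mc}{\mathcal}
\newcommand{\dimM}{\overline{\dim}_M}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Measure and Dimension of the Boundaries of Preimages of Relaxed
One-Sided Lipschitz Mappings with Negative Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We study the regularity of the preimages $F^{-1}(y)$ of an upper semicontinuous mapping $F$ on $\R^d$ that has compact convex values and is relaxed one-sided Lipschitz with a negative constant. In the plane we prove that the boundary of every preimage has upper Minkowski dimension at most $2-\gamma/4$, where $\gamma>0$ is an absolute constant. For $d\ge3$ we prove that the boundary has Lebesgue measure zero unless $y$ belongs to a set of $\sigma$-finite $(d-3)$-dimensional Hausdorff measure, and that its upper Minkowski dimension is less than $d$ unless $y$ belongs to a set of Hausdorff dimension at most $d-3$. Thus all preimages in $\R^2$, and all but countably many in $\R^3$, are Jordan measurable. On the other hand, for each $d\ge2$ there is a continuous mapping of this class all of whose preimages have boundaries of upper Minkowski dimension at least $d-1/2$.
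\end{abstract}

\noindent\textbf{Keywords:} Multivalued mapping, relaxed one-sided Lipschitz property, preimages, Minkowski dimension, Nikodym sets\\
\noindent\textbf{MSC codes:} 49J53, 47H04, 28A75, 28A78

\section{Introduction}

One-sided Lipschitz conditions are a basic tool in the stability theory and numerical analysis of differential inclusions, because they admit stiff and discontinuous right-hand sides. We consider the {\em relaxed one-sided Lipschitz property} of Donchev \cite{Do}; see also \cite{DF}. A step of the implicit Euler scheme for such a differential inclusion amounts to solving $y\in F(x)$ for a relaxed one-sided Lipschitz mapping $F$ with a {\em negative} constant \cite{BR10}. The preimages $F^{-1}(y)$ are therefore the sets that this scheme has to compute.

Suppose that $F$ is such a mapping on $\R^d$, upper semicontinuous and with compact convex values. Beyn and Rieger \cite{BR10,BR13} localized a point of each preimage. Rieger and Weth \cite{RW} extended this to Hilbert spaces and showed that the preimages depend on $y$ in a Lipschitz way with respect to the Hausdorff distance. Eberhard, Mordukhovich and Rieger \cite{EMR} represented an entire preimage as an explicit intersection of unions of balls, and they singled out the regularity of these sets as an open subject.

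A first question of regularity is how large the {\em boundary} of a preimage can be. The answer decides whether the preimage is Jordan measurable and how many cells of a fine grid meet its boundary. If $F$ is Lipschitz continuous, then the preimages satisfy an exterior cone condition, and the question is easy. In general the cones degenerate: each exterior point is the origin of a ray that misses the preimage, but the direction of this ray can vary irregularly. Nikodym \cite{Ni} showed that accessibility along straight lines is compatible with positive area. We know of no earlier result that excludes boundaries of positive measure, even for continuous $F$ in the plane.

Under the assumptions just listed we prove the following, where the dimension of a boundary means its upper Minkowski dimension.
\begin{itemize}
\item For $d=2$, the boundary of {\em every} preimage has dimension at most $2-\gamma/4$ with an absolute constant $\gamma>0$. In terms of area, the preimages depend on $y$ in a locally H\"older way, and the formula of \cite{EMR} evaluated on a grid converges at a power rate (Theorem~\ref{plane}).
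\item For $d\ge3$, the boundary is a null set for all $y$ outside a set of $\sigma$-finite $(d-3)$-dimensional measure. Its dimension is at most $d-\eps$ for all $y$ outside a set of Hausdorff dimension at most $d-3+c_d\eps$ (Theorem~\ref{space}).
\item For $d\ge2$ and almost every $y$, the dimension is at most $d-1/(d+1)$ (Theorem~\ref{typical}). It can be at least $d-1/2$ for every $y$, even if $F$ is continuous (Example~\ref{fractal}).
\end{itemize}
We do not determine the optimal exponents, and we do not know whether exceptional values of $y$ actually occur when $d\ge3$.

The proof rests on two facts. Since the values of $F$ are convex, the sector between two crossing exterior rays is exterior as well. Since the constant is negative, the available apertures have a polynomial lower bound. Apertures therefore grow at a bounded rate on a fixed proportion of all scales, and at these scales we find disjoint holes shaped like thin parallelograms. Deducing a dimension bound from holes at many scales is the idea of mean porosity, due to Koskela and Rohde \cite{KR}, and our count of nested boxes is the familiar John--Nirenberg iteration \cite{JN}. What needs a new argument is that the holes have arbitrary directions and unbounded eccentricity, a situation in which general covering estimates lose a logarithm \cite{Co}. In higher dimensions we use an alternative between coplanar and transversal directions in the spirit of Bourgain and Guth \cite{BG}.

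Section~\ref{prel} fixes the notation. Section~\ref{osc} estimates the oscillation of $F$, treats almost every $y$, and presents the fractal example. Section~\ref{sec:plane} contains the planar theorem, and Section~\ref{sec:space} the bound on exceptional values. Open problems are collected in Section~\ref{conc}.

\section{Preliminaries}\label{prel}

Let $d\ge2$, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the Euclidean norm and inner product. For $Z\subset\R^d$ we write $B_r(Z)=B(Z,r)=\{x:\dist(x,Z)\le r\}$, and $|Z|$ stands for the Lebesgue outer measure. The {\em upper Minkowski dimension} of a nonempty bounded set is
\[\dimM Z=d-\liminf_{r\downarrow0}\frac{\log|B_r(Z)|}{\log r}.\]
It can be computed along any geometric sequence of radii. Hausdorff measure and dimension are denoted by $\mc H^\alpha$ and $\dim_H$; see \cite{Fa}. The space $\mc{CC}(\R^d)$ of nonempty compact convex sets carries the Hausdorff distance $d_H$.

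\begin{definition}[relaxed one-sided Lipschitz property]
A mapping $F:\R^d\to\mc{CC}(\R^d)$ is called {\sc $\ell$-relaxed one-sided Lipschitz} if, whenever $x,x'\in\R^d$ and $v\in F(x)$, some $v'\in F(x')$ satisfies
\[\langle v'-v,x'-x\rangle\le\ell\|x'-x\|^2.\]
\end{definition}

The next statement collects known facts. The first assertion follows from \cite[Theorem~1]{BR13} and \cite[Theorem~14]{RW}, and the second is the main result of \cite{EMR}.

\begin{theorem}{\rm(solvability and preimage formula)}\label{known}
Let $F:\R^d\to\mc{CC}(\R^d)$ be upper semicontinuous and $\ell$-relaxed one-sided Lipschitz with $\ell<0$. Then each preimage $F^{-1}(y)=\{x:y\in F(x)\}$ is nonempty and compact. It equals $\bigcap_{x\in\R^d}G_F(x,y)$, where
\[G_F(x,y)=\bigcup_{v\in F(x)}B\Big(x+\frac1{2\ell}(y-v),\frac1{2|\ell|}\|y-v\|\Big).\]
\end{theorem}

From now on $F$ satisfies the assumptions of Theorem~\ref{known}, and
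\[\Gamma(y):=\partial F^{-1}(y).\]
Dividing $F$ and $y$ by $|\ell|$ changes neither $F^{-1}(y)$ nor $G_F(x,y)$, so {\em we take $\ell=-1$ in all lemmas and proofs}. We work with the support functions
\[H_y(x,p)=\max_{v\in F(x)}\langle v-y,p\rangle,\qquad H=H_0.\]
Applying the definition to the points $x+tp$ and $x$ shows that the $(-1)$-relaxed one-sided Lipschitz property is equivalent to
\begin{equation}\label{ray}
H_y(x+tp,p)\le H_y(x,p)-t\|p\|^2\quad\mbox{for all }x,p\in\R^d,\ t\ge0.
\end{equation}
This condition does not depend on $y$. Expanding squares gives
\begin{equation}\label{flower}
G_F(x,y)=\big\{z:H_y(x,z-x)\ge\|z-x\|^2\big\}.
\end{equation}
The function
\[m(x,y)=\min_{\|p\|=1}H_y(x,p)\]
is the signed distance from $y$ to $\partial F(x)$, and $F^{-1}(y)=\{x:m(x,y)\ge0\}$. Since the Hausdorff distance is the uniform distance between support functions on the unit sphere, we have
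\begin{equation}\label{mlip}
|m(x,y)-m(x',y')|\le d_H(F(x),F(x'))+\|y-y'\|.
\end{equation}
The minimum of $H_y(x,p)$ over any fixed compact set of vectors $p$ is upper semicontinuous in $(x,y)$. This provides the measurability needed for Fubini's theorem below.

Our estimates are local in $y$. Fix $R>1$, put $Y=B_R(0)$, and let $X$ be the closed ball about the origin with radius $R+1+\max_{v\in F(0)}\|v\|$. By \eqref{flower},
\[B_1(F^{-1}(y))\subset B_1(G_F(0,y))\subset X\quad\mbox{for all }y\in Y.\]
As $F$ is bounded on bounded sets, there is $M\ge1$ such that $\|v-y\|\le M$ for all $x\in B_1(X)$, $v\in F(x)$ and $y\in Y$. For these $x$ and $y$, the convex function $H_y(x,\cdot)$ is $M$-Lipschitz. The letter $C$ denotes constants that depend only on $d$, $X$ and $M$. Finally, we set
\[E_s(y)=\big\{x\in X:|m(x,y)|\le s\big\}.\]
It follows from \eqref{mlip} that
\begin{equation}\label{symdiff}
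F^{-1}(y)\,\triangle\,F^{-1}(y')\subset E_{\|y-y'\|}(y)\quad\mbox{for all }y,y'\in Y.
\end{equation}

\section{Oscillation of the mapping and typical preimages}\label{osc}

Where $F$ is discontinuous, a point of $\Gamma(y)$ need not belong to $E_s(y)$. We control this effect through the {\em oscillation}
\[\omega(x,r)=\sup\big\{d_H(F(x'),F(x'')):\|x'-x\|<r,\ \|x''-x\|<r\big\},\]
which is lower semicontinuous in $x$. The first lemma shows in particular that $F$ is continuous almost everywhere. For monotone operators this is classical; see \cite{AA}.

\begin{lemma}{\rm(size of the oscillation)}\label{weak}
For $0<r\le1$ and $s>0$ we have
\[\big|\{x\in X:\omega(x,r)>s\}\big|\le Crs^{-d-1}.\]
\end{lemma}

\begin{proof}
Since $\omega(x,r)\le2M$ on $X$, we may assume that $s\le2M$. Put $t=16Mr/s$. If $t>1$, then $rs^{-d-1}\ge(16M)^{-1}(2M)^{-d}$ and the estimate is trivial. So let $t\le1$.

Take $x\in X$, a unit vector $p$, and $x'$ with $\|x'-x\|<r$. The vector $\tilde p=p+(x'-x)/t$ satisfies $x'=(x-tp)+t\tilde p$ and $M\|\tilde p-p\|\le s/16$. By \eqref{ray},
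\[H(x',p)\le H(x',\tilde p)+\tfrac s{16}\le H(x-tp,\tilde p)+\tfrac s{16}\le H(x-tp,p)+\tfrac s8.\]
Using $p-(x'-x)/t$ in the same way, we get $H(x+tp,p)\le H(x',p)+s/8$. Hence the oscillation of $H(\cdot,p)$ on the open ball of radius $r$ about $x$ is at most $\Delta_p(x)+s/4$, where
\[\Delta_p(x)=H(x-tp,p)-H(x+tp,p)\ge0.\]

Choose an $s/(8M)$-net of the unit sphere with at most $Cs^{1-d}$ elements. If $\omega(x,r)>s$, then for some $p$ in the net the above oscillation exceeds $3s/4$, so that $\Delta_p(x)>s/2$. The integral of $\Delta_p$ over a chord of $X$ parallel to $p$ is the difference of two integrals of $H(\cdot,p)$ over segments of length $2t$. It is thus at most $4Mt$, and
\[\big|\{x\in X:\Delta_p(x)>s/2\}\big|\le Ct/s\le Crs^{-2}.\]
Summation over the net completes the proof.
\end{proof}

This reduces the study of $\Gamma(y)$ to that of the sets $E_s(y)$.

\begin{lemma}{\rm(neighborhoods of the boundary)}\label{layer}
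Let $y\in Y$ and $0<r\le1/2$. Then $|m(x,y)|\le\omega(x,2r)$ for all $x\in B_r(\Gamma(y))$, and
\begin{equation}\label{reduce}
|B_r(\Gamma(y))|\le|E_s(y)|+Crs^{-d-1}\quad\mbox{for all }s>0.
\end{equation}
\end{lemma}

\begin{proof}
The open ball of radius $2r$ about $x$ contains a point where $m(\cdot,y)\ge0$ and a point where $m(\cdot,y)<0$. Now apply \eqref{mlip} and Lemma~\ref{weak}.
\end{proof}

Averaging over $y$ gives our first dimension estimate.

\begin{theorem}{\rm(boundaries of typical preimages)}\label{typical}
Let $F:\R^d\to\mc{CC}(\R^d)$ be upper semicontinuous and $\ell$-relaxed one-sided Lipschitz with $\ell<0$. Then
\[\dimM\Gamma(y)\le d-\frac1{d+1}\quad\mbox{for almost every }y\in\R^d.\]
\end{theorem}

\begin{proof}
Put $V_r(y)=|\{x\in X:|m(x,y)|\le\omega(x,2r)\}|$, so that $|B_r(\Gamma(y))|\le V_r(y)$. For $x\in X$ the set $F(x)\subset B_M(0)$ is convex, whence $|B_s(\partial F(x))|\le Cs$ for $0\le s\le2M$. Fubini's theorem and Lemma~\ref{weak} yield
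\[\int_YV_r(y)\,dy\le C\int_X\omega(x,2r)\,dx\le C\int_0^\infty\min\{1,rs^{-d-1}\}\,ds\le Cr^{1/(d+1)}.\]
For each $a<1/(d+1)$ the series $\sum_{k\ge1}2^{ak}V_{2^{-k}}(y)$ therefore converges for almost every $y\in Y$, and then $\dimM\Gamma(y)\le d-a$. Let $a\uparrow1/(d+1)$ and $R\to\infty$ along sequences.
\end{proof}

The next example shows that the bound cannot be lowered below $d-1/2$, even for continuous mappings.

\begin{example}{\rm(all preimages can be fractal)}\label{fractal}
For every $d\ge2$ there is a continuous $(-1)$-relaxed one-sided Lipschitz mapping $F:\R^d\to\mc{CC}(\R^d)$ such that $\dimM\Gamma(y)\ge d-1/2$ for all $y\in\R^d$.
\end{example}

\begin{proof}
In this proof we write vectors as $p=(p_1,p')\in\R\times\R^{d-1}$. For $k\ge2$ put $\varphi_k(u)=k^{-2}2^{-k}(1+\cos4^ku)$, let $\varphi=\sum_{k\ge2}\varphi_k$, and define
\begin{align*}
h_k(x,p)&=2k^{-2}\|p'\|+\varphi_k(x_2)\big(p_1-2^k\|p'\|\big)_+\\
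&=\max\Big\{2k^{-2}\|p'\|,\ \varphi_k(x_2)p_1+\big(2k^{-2}-2^k\varphi_k(x_2)\big)\|p'\|\Big\}.
\end{align*}
The coefficients of $\|p'\|$ in the last line are nonnegative, so $h_k(x,\cdot)$ is sublinear. The series in
\[H(x,p)=\|p'\|+\sum_{k\ge2}h_k(x,p)-2\langle x,p\rangle\]
converges uniformly for $\|p\|\le1$. Thus $H$ is the support function of a continuous mapping $F:\R^d\to\mc{CC}(\R^d)$. Since $\varphi_k$ is $k^{-2}2^k$-Lipschitz,
\[h_k(x+tp,p)-h_k(x,p)\le tk^{-2}\,2^k\|p'\|\big(p_1-2^k\|p'\|\big)_+\le\tfrac14tk^{-2}p_1^2\]
for $t\ge0$. Summing over $k$ verifies \eqref{ray}.

Fix $y$ and consider the cylinder $\|y'+2x'\|<1$. There we have
\[y\in F(x)\iff0\le y_1+2x_1\le\varphi(x_2).\]
Necessity follows by taking $p=(\pm1,0)$, and sufficiency from $\sum_kh_k(x,p)\ge\varphi(x_2)(p_1)_+$. Inside the cylinder, $\Gamma(y)$ therefore contains the graph $x_1=(\varphi(x_2)-y_1)/2$.

We finish with a standard estimate for functions of Weierstrass type. Let $I$ be the interval of length $\pi/8$ centered at $-y_2/2$, and put $r=\pi4^{-k}$. By orthogonality,
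\[\int_I|\varphi(u+r)-\varphi(u)|\,du\ge\Big|\int_I\big(\varphi(u+r)-\varphi(u)\big)\cos(4^ku)\,du\Big|=\frac\pi8k^{-2}2^{-k}.\]
Suppose that $x_2\in I$, that $\sum_{j\ge3}(y_j+2x_j)^2\le1/4$, and that $y_1+2x_1$ lies between $\varphi(x_2)$ and $\varphi(x_2+r)$. Then $x\in B_r(\Gamma(y))$ by the intermediate value theorem. Hence $|B_r(\Gamma(y))|\ge ck^{-2}r^{1/2}$ with $c>0$ independent of $k$, which proves the claim.
\end{proof}

\section{Boundaries of preimages in the plane}\label{sec:plane}

Theorem~\ref{typical} says nothing about a prescribed $y$. If $F$ is $L$-Lipschitz and $x\in\Gamma(y)$, then $H_y(x,p)=0$ for a unit vector $p$, and \eqref{ray} shows that the cone $\{x+tp+h:\|h\|<t/L\}$ misses $F^{-1}(y)$. In this section we develop a substitute for these cones. We first formulate it without reference to $F$. For a slope $\theta\in\R$, write $e_\theta=(1,\theta)\in\R^2$.

\begin{definition}[escape fields]\label{escape}
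Let $E\subset\R^2$ be nonempty and bounded, and let $0<\delta\le1$. A {\sc $\delta$-escape field} for $E$ assigns to each $w\in\R^2$ a possibly empty interval $N(w)\subset[-2,2]$ such that:
\begin{itemize}
\item[\rm(N1)] if $\theta\in N(w)$ and $u\ge0$, then $\theta\in N(w+ue_\theta)$;
\item[\rm(N2)] if $\theta\in N(w)$ and $u\ge\delta$, then $w+ue_\theta\notin E$;
\item[\rm(N3)] if $z\in E$, then $N(z)$ has length at least $\delta^2$.
\end{itemize}
\end{definition}

Our aim is to bound $|E|$ by a power of $\delta$. Fix an escape field. For $z\in E$ let $\theta_z$ be the midpoint of $N(z)$, and for $\sigma>0$ consider the symmetric parallelogram
\[D_z(\sigma)=\big\{ae_{\theta_z}+(0,v):|a|\le1,\ |v|\le\sigma\big\}.\]
For $\lambda\ge1$ we have the implications
\begin{equation}\label{shape}
\begin{aligned}
|\theta-\theta_z|\le\lambda\sigma&\ \Longrightarrow\ e_\theta\in\lambda D_z(\sigma),\\
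|\theta_{z'}-\theta_z|+\sigma'\le\lambda\sigma&\ \Longrightarrow\ D_{z'}(\sigma')\subset\lambda D_z(\sigma).
\end{aligned}
\end{equation}
Given $t>0$, we call $\sigma\in\{2^j:j\in\Z\}$ {\em admissible} for $(z,t)$ if there are a point $w$ and a compact interval $J$ of length $\sigma$ with
\begin{equation}\label{adm}
w\in z+tD_z(\sigma),\qquad J\subset N(w)\cap[\theta_z-2\sigma,\theta_z+2\sigma].
\end{equation}
Let $\sigma(z,t)$ be the largest admissible number. It is nondecreasing in $t$, and the choice $w=z$ together with (N3) gives $\delta^2/4\le\sigma(z,t)\le4$.

Put $t_k=2^{-7k}$ and $A=2^{28}$, and let $n$ be the largest integer with $t_n\ge\delta$. A pair $(z,k)\in E\times\{1,\dots,n\}$ is called {\em good} if
\[\sigma(z,t_{k-1})\le A\,\sigma(z,t_k).\]
For a good pair we abbreviate $t=t_k$, $\sigma=\sigma(z,t)$ and $D=D_z(\sigma)$. We fix $w$ and $J$ as in \eqref{adm}, denote the midpoint of $J$ by $\theta^*$, and define the {\em hole} of the pair by
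\[U=b+tD,\qquad b=w+12te_{\theta^*}.\]
Primes will indicate the same objects for a second good pair $(z',k')$.

\begin{lemma}{\rm(properties of holes)}\label{holes}
For every good pair the following hold:
\begin{itemize}
\item[\rm(i)] $U\subset w+19tD\subset z+20tD$;
\item[\rm(ii)] every $\xi\in b+2tD$ satisfies $\xi\notin E$ and $N(\xi)\cap J\ne\emptyset$;
\item[\rm(iii)] every $\xi\in U$ satisfies $N(\xi)\subset[\theta_z-4A\sigma,\theta_z+4A\sigma]$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $|\theta^*-\theta_z|\le3\sigma/2$, assertion (i) follows from \eqref{shape} and \eqref{adm}. A point $\xi\in b+2tD$ can be written as
\[\xi=w+ue_{\theta^*}+\big(0,2t(v+a(\theta_z-\theta^*))\big),\qquad u=(12+2a)t,\]
with $|a|\le1$ and $|v|\le\sigma$. Here $u\ge10t\ge\delta$, and the last vector has norm at most $5t\sigma\le u\sigma/2$. Thus $\xi=w+ue_\theta$ for some $\theta\in J$, and (ii) follows from (N1) and (N2).

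Suppose that (iii) fails at $\xi\in U$. The interval $N(\xi)$ meets $J$, so it contains one of the intervals $\theta_z\pm[2A\sigma,4A\sigma]$. By (i) we have $\xi\in z+t_{k-1}D_z(2A\sigma)$. Hence $2A\sigma$ is admissible for $(z,t_{k-1})$, which is impossible for a good pair.
\end{proof}

The next lemma is the heart of the argument. It shows that holes can meet only if their scales, widths and directions are compatible.

\begin{lemma}{\rm(intersecting holes)}\label{meet}
Let $(z,k)$ and $(z',k')$ be good pairs with $k'\ge k$ and $U\cap U'\ne\emptyset$. Then $D'\subset16AD$ and $k'\le k+5$.
\end{lemma}

\begin{proof}
Pick $\xi\in U\cap U'$. By Lemma~\ref{holes} there is $\theta\in N(\xi)\cap J'$, and
\begin{equation}\label{slopes}
|\theta-\theta_z|\le4A\sigma,\qquad|\theta_{z'}-\theta_z|\le4A\sigma+2\sigma'.
\end{equation}
Assume that $\sigma'\ge4A\sigma$. The first inequality in \eqref{slopes} gives $J'\subset[\theta_z-2\sigma',\theta_z+2\sigma']$, and the second gives $D'\subset4D_z(\sigma')$. Since $t'\le t$, Lemma~\ref{holes}(i) yields
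\[w'\in\xi+19t'D'\subset z+20tD+76tD_z(\sigma')\subset z+t_{k-1}D_z(\sigma').\]
So $\sigma'$ is admissible for $(z,t_{k-1})$, contradicting the goodness of $(z,k)$.

Therefore $\sigma'<4A\sigma$, and $D'\subset16AD$ follows from \eqref{shape} and \eqref{slopes}. Consequently
\[z'\in\xi+20t'D'\subset b+(t+320At')D.\]
As $z'\in E$, Lemma~\ref{holes}(ii) forces $t<320At'<2^{37}t'$, and hence $k'-k\le5$.
\end{proof}

We now add up the holes over all scales.

\begin{lemma}{\rm(sets with escape fields are small)}\label{small}
There are absolute constants $\gamma\in(0,1)$ and $C_0$ such that every set $E$ with a $\delta$-escape field satisfies
\[|E|\le C_0\,|B_1(E)|\,\delta^\gamma.\]
\end{lemma}

\begin{proof}
We may assume that $n\ge3$, since otherwise $\delta>2^{-21}$. For each $z\in E$ the ratios $\sigma(z,t_{k-1})/\sigma(z,t_k)$, $1\le k\le n$, are at least one, and their product is at most
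\[16\delta^{-2}\le2^{14n+18}\le2^{21n}=A^{3n/4}.\]
Thus $(z,k)$ is good for at least $n/4$ indices $k$, and at least $n/40$ of these lie in one residue class modulo $10$. Fix a residue class, and let $E^*$ be the set of points of $E$ having at least $n/40$ good indices in it. It suffices to estimate $|E^*|$. All indices $k$ below belong to this class.

For each $k$ select a maximal family of good pairs $(z,k)$ with pairwise disjoint holes. These families are finite, because every hole has area at least $\delta^4$ and lies in $B_1(E)$ by Lemma~\ref{holes}(i). By Lemma~\ref{meet}, selected holes with different indices are disjoint as well. With $\kappa=400A$, assign to each selected pair the {\em box}
\[P=z+\kappa tD.\]
It satisfies $U\subset P$ and $|P|=\kappa^2|U|$.

Let $(z,k)$ be any good pair. By maximality its hole meets the hole of a selected pair $(z',k)$. Lemma~\ref{meet} applies in both orders and gives $D'\subset16AD$ and $D\subset16AD'$. Also $z-z'\in20tD+20tD'$. Since $336A+20\le\kappa$ and $20+16A(20+\kappa)\le2^{70}$, it follows that
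\begin{equation}\label{nest}
z+tD\subset P'\subset z+2^{70}tD.
\end{equation}
Distinct scales in our class differ by a factor of at least $2^{70}$, and $D_z(\sigma(z,t_k))$ does not increase with $k$. Hence \eqref{nest} shows that each point of $E^*$ lies in a nested chain of at least $n/40$ boxes with strictly increasing indices.

Define the {\em depth} of a box $P$ as the largest length $i$ of a chain of boxes $P_1\supset\dots\supset P_i=P$ with strictly increasing indices. In a longest chain, $P_j$ has depth exactly $j$. Let $W_i$ be the union of the boxes of depth $i$, and let $S_i$ be the total area of the holes of all boxes of depth at least $i$. These holes are disjoint subsets of $W_i$, so
\[S_i\le|W_i|\le\kappa^2(S_i-S_{i+1}).\]
This gives $S_{i+1}\le(1-\kappa^{-2})S_i$. As $S_1\le|B_1(E)|$, we obtain
\[|W_i|\le\kappa^2(1-\kappa^{-2})^{i-1}|B_1(E)|.\]
Finally, $E^*\subset W_i$ for $i=\lceil n/40\rceil$. Define $\gamma$ by $2^{-7\gamma}=(1-\kappa^{-2})^{1/40}$. Then $(1-\kappa^{-2})^{n/40}=t_n^\gamma\le(128\delta)^\gamma$, and the lemma follows.
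\end{proof}

We keep this value of $\gamma$ and return to the mapping $F$ on $\R^d$. For a two-dimensional linear subspace $\Pi\subset\R^d$ put
\[m_\Pi(x,y)=\min\big\{H_y(x,p):p\in\Pi,\ \|p\|=1\big\}.\]

\begin{lemma}{\rm(estimate for coplanar directions)}\label{coplanar}
For all such $\Pi$, all $y\in Y$ and all $s>0$ we have
\[\big|\{x\in X:|m_\Pi(x,y)|\le s\}\big|\le Cs^\gamma.\]
\end{lemma}

\begin{proof}
We may assume that $s\le1/(25M)$. By Fubini's theorem it is enough to bound the area of the intersection of this set with a plane parallel to $\Pi$. Take four orthonormal coordinate systems in that plane, obtained from each other by rotations through right angles. Every unit vector of $\Pi$ is, in one of them, a positive multiple of some $e_\theta$ with $|\theta|\le1$. It thus suffices to fix one system and to estimate the set $E$ of those points of the intersection at which $m_\Pi$ is attained by such a vector. Suppose that $E\ne\emptyset$.

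For $w$ in the plane define
\[N(w)=\big\{\theta\in[-2,2]:H_y(w,e_\theta)\le3s\big\},\]
and put $\delta=5s$. Convexity of $H_y(w,\cdot)$ makes $N(w)$ an interval, and \eqref{ray} implies (N1). If $\theta\in N(w)$ and $u\ge\delta$, then
\[H_y(w+ue_\theta,e_\theta)\le3s-u\|e_\theta\|^2\le-2s\|e_\theta\|,\]
so $m_\Pi(w+ue_\theta,y)\le-2s$, which gives (N2). For $z\in E$ there is $\theta\in[-1,1]$ with $H_y(z,e_\theta)\le\sqrt2\,s$. Hence $N(z)$ contains $[\theta-s/M,\theta+s/M]$, and (N3) holds because $\delta^2\le s/M$. Now apply Lemma~\ref{small}.
\end{proof}

For $d=2$ we have $m_\Pi=m$, and we obtain the main result of this section.

\begin{theorem}{\rm(dimension gap for all planar preimages)}\label{plane}
Let $F:\R^2\to\mc{CC}(\R^2)$ be upper semicontinuous and $\ell$-relaxed one-sided Lipschitz with $\ell<0$, and let $\gamma$ be the absolute constant of Lemma~\ref{small}. Then
\[\dimM\Gamma(y)\le2-\gamma/4\quad\mbox{for every }y\in\R^2.\]
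More precisely, for $y,y'$ in any bounded set and $0<r\le1/4$ we have
\begin{align}
|B_r(\Gamma(y))|&\le Cr^{\gamma/4},\label{p1}\\
\big|F^{-1}(y)\,\triangle\,F^{-1}(y')\big|&\le C\|y-y'\|^\gamma,\label{p2}\\
\Big|\Big(\bigcap_{x\in r\Z^2}G_F(x,y)\Big)\setminus F^{-1}(y)\Big|&\le Cr^{\gamma/8},\label{p3}
\end{align}
where $C$ depends only on $F$, $\ell$ and the bounded set.
\end{theorem}

\begin{proof}
Choose $R$ so that $Y$ contains the bounded set. Lemma~\ref{coplanar} says that $|E_s(y)|\le Cs^\gamma$. Taking $s=r^{1/4}$ in \eqref{reduce} proves \eqref{p1} and the dimension bound, while \eqref{symdiff} gives \eqref{p2}.

Let $z$ belong to the set in \eqref{p3}. Then $z\in G_F(0,y)\subset X$, and $m(z,y)=H_y(z,p)<0$ for a unit vector $p$. Choose $x\in r\Z^2$ within distance $r$ of $z-\sqrt r\,p$. Then $\|x-z\|<2\sqrt r\le1$, and \eqref{flower} gives
\[0\le H_y(x,z-x)\le\sqrt r\,H_y(x,p)+Mr.\]
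Hence $|m(z,y)|\le M\sqrt r+\omega(z,2\sqrt r)$. By Lemma~\ref{weak}, the set in \eqref{p3} has area at most $C(M\sqrt r+s)^\gamma+C\sqrt r\,s^{-3}$ for every $s>0$. Take $s=r^{1/8}$.
\end{proof}

\section{Exceptional values in higher dimensions}\label{sec:space}

Let $d\ge3$. If $E_s(y)$ is large, then Lemma~\ref{coplanar} prevents the minimizing directions in the definition of $m$ from being nearly coplanar. The point $y$ then lies close to the boundaries of three convex sets $F(x_1)$, $F(x_2)$, $F(x_3)$ with transversal normals, and it does so for many triples. Each triple imposes three independent constraints on $y$. The following lemma makes this quantitative.

\begin{lemma}{\rm(values with large boundary layers)}\label{triple}
Let $d\ge3$ and $q=12d/\gamma$. For all $s,\eta\in(0,1]$ we have
\[\big|\{y\in Y:|E_s(y)|\ge\eta\}\big|\le Cs^3\eta^{-q}.\]
\end{lemma}

\begin{proof}
By Lemma~\ref{coplanar} there is $c\in(0,1/4]$, depending only on $d$, $X$ and $M$, such that $\rho=c\eta^{1/\gamma}$ satisfies
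\begin{equation}\label{rho}
\big|\{x\in X:|m_\Pi(x,y)|\le5M\rho\}\big|\le\eta/4
\end{equation}
for all $\Pi$ and all $y\in Y$. If $s>\rho$, the assertion is trivial because $q\ge3/\gamma$. Assume that $s\le\rho$.

Put $\tau=\rho^2/6$, and let $p_1,\dots,p_\nu$ be a $\tau$-net of the unit sphere with $\nu\le C\tau^{1-d}$. Let $E^i(y)$ be the set of all $x\in X$ such that $m(x,y)\ge-s$ and $H_y(x,p)\le s$ for some unit vector $p$ with $\|p-p_i\|\le\tau$. The union of these sets is $E_s(y)$. Call a triple $(i,j,k)$ {\em transversal} if
\[\dist(p_j,\operatorname{span}\{p_i\})>\rho\quad\mbox{and}\quad\dist(p_k,\operatorname{span}\{p_i,p_j\})>\rho.\]

Suppose that $|E_s(y)|\ge\eta$, and call $i$ {\em popular} if $|E^i(y)|\ge\eta/(2\nu)$. The union of the sets $E^i(y)$ with popular $i$ has measure at least $\eta/2$. Assume that all popular $p_i$ lie within distance $\rho$ of one two-dimensional subspace $\Pi$. For $x$ in that union, the corresponding vector $p$ is then within distance $2\rho$ of $\Pi$, and hence within distance $4\rho$ of a unit vector of $\Pi$. This gives
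\[-s\le m(x,y)\le m_\Pi(x,y)\le s+4M\rho\le5M\rho,\]
contrary to \eqref{rho}. So no such $\Pi$ exists, and we can choose three popular indices successively to form a transversal triple. For this triple,
\begin{equation}\label{lower}
|E^i(y)|\,|E^j(y)|\,|E^k(y)|\ge\Big(\frac\eta{2\nu}\Big)^3.
\end{equation}

Now fix any transversal triple and let $W=\operatorname{span}\{p_i,p_j,p_k\}$. Consider the map $v\mapsto(\langle v,p_i\rangle,\langle v,p_j\rangle,\langle v,p_k\rangle)$ from $W$ to $\R^3$. The product of its singular values is at least $\rho^2$, and the sum of their squares is $3$. The smallest one is therefore at least $2\rho^2/3$, and so
\begin{equation}\label{trans}
\max_{l\in\{i,j,k\}}|\langle v,p_l\rangle|\ge\tfrac13\rho^2\|v\|=2\tau\|v\|\quad\mbox{for all }v\in W.
\end{equation}
If $x\in E^l(y)\cap E^l(y')$, then some unit vector $p$ with $\|p-p_l\|\le\tau$ satisfies
\[\langle y'-y,p\rangle=H_y(x,p)-H_{y'}(x,p)\le2s.\]
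Interchanging $y$ and $y'$, we conclude that
\begin{equation}\label{slab}
|\langle y'-y,p_l\rangle|\le2s+\tau\|y'-y\|.
\end{equation}

For fixed $(x_1,x_2,x_3)\in X^3$ consider the set of all $y\in Y$ with $x_1\in E^i(y)$, $x_2\in E^j(y)$ and $x_3\in E^k(y)$. By \eqref{trans} and \eqref{slab}, it meets each translate of $W$ in a set of diameter at most $2s/\tau$. Its measure is thus at most $C(s/\tau)^3$. Integration over $X^3$ yields
\[\int_Y|E^i(y)|\,|E^j(y)|\,|E^k(y)|\,dy\le C(s/\tau)^3.\]
We compare this with \eqref{lower} and sum over at most $\nu^3$ triples to get
\[\big|\{y\in Y:|E_s(y)|\ge\eta\}\big|\le C\nu^6\eta^{-3}(s/\tau)^3\le Cs^3\eta^{-3-(12d-6)/\gamma}.\]
Since $\gamma<1$, this proves the lemma.
\end{proof}

A covering argument turns this estimate into a bound on the exceptional values.

\begin{theorem}{\rm(exceptional values have codimension at least three)}\label{space}
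Let $d\ge3$, and let $F:\R^d\to\mc{CC}(\R^d)$ be upper semicontinuous and $\ell$-relaxed one-sided Lipschitz with $\ell<0$.
\begin{itemize}
\item[\rm(i)] There is a set $\Sigma\subset\R^d$ of $\sigma$-finite $\mc H^{d-3}$ measure such that for all $y\notin\Sigma$,
\[|\Gamma(y)|=0\quad\mbox{and}\quad\lim_{y'\to y}\big|F^{-1}(y')\,\triangle\,F^{-1}(y)\big|=0.\]
For $d=3$ the set $\Sigma$ is at most countable.
\item[\rm(ii)] With $c_d=12d(d+2)/\gamma$, we have for every $\eps>0$
\[\dim_H\big\{y\in\R^d:\dimM\Gamma(y)>d-\eps\big\}\le d-3+c_d\eps.\]
In particular, $\dimM\Gamma(y)<d$ outside a set of Hausdorff dimension at most $d-3$.
\end{itemize}
\end{theorem}

\begin{proof}
Since $R$ is arbitrary, it suffices to consider $y\in B_{R-1}(0)$. For $0<s\le1/2$ and $0<\eta\le1$ put
\[Z(s,\eta)=\big\{y\in B_{R-1}(0):|E_s(y)|\ge\eta\big\}.\]
If $y\in Z(s,\eta)$ and $\|y'-y\|\le s$, then $y'\in Y$, and $|E_{2s}(y')|\ge\eta$ by \eqref{mlip}. Take a maximal disjoint family of closed balls of radius $s$ centered in $Z(s,\eta)$ and apply Lemma~\ref{triple} to their union. This shows that
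\begin{equation}\label{cover}
Z(s,\eta)\mbox{ is covered by at most }Cs^{3-d}\eta^{-q}\mbox{ balls of radius }2s.
\end{equation}

By \eqref{cover}, each set $\bigcap_{0<s\le1/2}Z(s,1/j)$, $j\in\mathbb N$, has finite $\mc H^{d-3}$ measure. If $y$ lies in none of them, then $|E_s(y)|\to0$ as $s\downarrow0$. Letting first $r$ and then $s$ tend to zero in \eqref{reduce}, we get $|\Gamma(y)|=0$. The second claim of (i) follows from \eqref{symdiff}.

To prove (ii), put $a=(d+2)\eps$, so that $c_d\eps=qa$. We may assume that $a<1$, as otherwise $qa\ge3$. Let $s_k=2^{-k}$ and $r_k=s_k^{d+2}$. If $y\notin Z(s_k,s_k^a)$ for all large $k$, then \eqref{reduce} gives
\[|B_{r_k}(\Gamma(y))|\le s_k^a+Cs_k\le Cr_k^\eps\]
for these $k$, whence $\dimM\Gamma(y)\le d-\eps$. The remaining values of $y$ belong to $\bigcup_{k\ge k_0}Z(s_k,s_k^a)$ for every $k_0$. For $\alpha>d-3+qa$, the covers in \eqref{cover} have a total $\alpha$-th power of diameters at most
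\[C\sum_{k\ge k_0}s_k^{\alpha-(d-3+qa)},\]
which tends to zero as $k_0\to\infty$. These values thus form an $\mc H^\alpha$-null set, and (ii) is proved.
\end{proof}

\section{Conclusions}\label{conc}

For upper semicontinuous mappings with compact convex values, the relaxed one-sided Lipschitz property with a negative constant allows fractal preimages but limits their roughness. In the plane the dimension of every boundary stays uniformly below two. In higher dimensions a boundary can have full dimension only for a set of values of codimension at least three.

Two problems remain open. The first is whether the exceptional sets in Theorem~\ref{space} are empty. Lemma~\ref{holes}(iii) uses the fact that two distant slopes span a large interval. For $d\ge3$ they span only a segment in the space of directions, and the overlap of the holes becomes a problem of Kakeya type. The second problem concerns the optimal exponents. The supremum of $\dimM\Gamma(y)$ over all planar mappings of our class and all $y$ lies in $[3/2,2)$, and we have made no attempt to optimize the very small constant $\gamma$. The best bound valid for almost every $y$ lies between $d-1/2$ and $d-1/(d+1)$.

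\end{document}
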